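\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{float, algorithm, algpseudocode}
\allowdisplaybreaks

\newcommand{\HH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\newtheorem{defi}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\begin{document}

\title{The oracle complexity of pseudo-monotone equilibrium problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, the dimension-free number of first-order oracle calls
needed to solve an equilibrium problem with a nonsmooth, Lipschitz continuous, pseudo-monotone
bifunction. If the bifunction is pseudo-monotone within relative distance $\rho\ge0$ of the
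feasible set, this number is $\min\{\eps^{-4},\,\eps^{-2}+\rho^{-2}\}$ for relative accuracy
$\eps$ in the gap function. Under the customary hypothesis $\rho=0$ the exponent is therefore
four, even for paramonotone bifunctions, and it stays four if the solution must also be a fixed
point of a nonexpansive mapping. Once $\rho\ge\eps$, a normalized subgradient algorithm on
shrinking domains solves the problem at essentially the cost of convex minimization.
The algorithms need no linesearch, no paramonotonicity and no three-point Lipschitz-type inequality.
\end{abstract}


\section{Introduction}

Throughout, $C$ is a nonempty bounded closed convex set in a real Hilbert space $\HH$, and $f$ is a
real bifunction which vanishes on the diagonal and is convex in its second argument. We study the
equilibrium problem
\begin{equation}
\text{Find } x\in C \text{ such that } f(x,y)\ge0 \text{ for all } y\in C. \tag{$EP$}
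\end{equation}
Its existence theory starts from Ky Fan's inequality \cite{F1972}. Convex programs, variational
inequalities and Nash games are all instances of it; see \cite{BCPP2013, BO1994}.

The standard hypothesis in the algorithmic literature is that $f$ be pseudo-monotone.
Extragradient and golden ratio methods \cite{HSM2019, QMH2008} then converge under the
Lipschitz-type condition
\begin{equation}\label{LipType}
f(x,y)+f(y,z)\ge f(x,z)-c_1\|x-y\|^2-c_2\|y-z\|^2 ,
\end{equation}
which is a form of smoothness. Much work has gone into avoiding \eqref{LipType}, by a linesearch
\cite{DHF2020, QMH2008}, by ergodic averaging for monotone problems \cite{MDL2018}, or by normalized
subgradient steps for paramonotone problems \cite{SS2011}. Our starting point is the paper of Muu
and Le \cite{ML2018}. They combine normalized steps with a splitting $f=f_1+f_2$ and a Mann step,
in order to find a solution of $(EP)$ that is also fixed by a nonexpansive mapping.

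These results on nonsmooth pseudo-monotone problems are asymptotic, and leave open what it costs to
give up \eqref{LipType} and monotonicity together. Complexity bounds are known for neighbouring
classes. Nonsmooth convex minimization takes on the order of $\eps^{-2}$ subgradients
\cite{NY1983}. Recursive regularization finds nearly stationary points of convex functions at
almost the same cost \cite{A2018, DD2018}, but adding a regularizer to a pseudo-monotone bifunction
may destroy pseudo-monotonicity. Under generalized monotonicity, there are dimension-free rates for
variational inequalities with Lipschitz or H\"older operators \cite{DL2015}, and bounds polynomial
in the dimension for Lipschitz operators \cite{AFSZ2025} or with resolvent access \cite{SFJ2026}.
We know of no earlier matching bounds for nonsmooth pseudo-monotone bifunctions.

In this paper we find the complexity of this class. It turns out to depend on \emph{where} $f$ is
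pseudo-monotone. If this is so within relative distance $\rho$ of $C$, then the optimal
dimension-free number of first-order oracle calls is
\[
\min\{\eps^{-4},\ \eps^{-2}+\rho^{-2}\}
\]
up to powers of $\log(1/\eps)$ (Theorem \ref{Main}). The result has three parts.

$\bullet$ For $\rho=0$, the problem of \cite{ML2018} is solved to accuracy $\eps$ with
$O(\eps^{-4})$ subgradients, without paramonotonicity (Theorem \ref{Slow}).

$\bullet$ For $\rho\ge\eps$, in particular if $f$ is pseudo-monotone on the whole space,
$O(\eps^{-2}\log^3(1/\eps))$ subgradients suffice for $(EP)$ (Theorem \ref{Fast}). Apart from the
logarithms, this is already necessary for convex minimization.

$\bullet$ For $\rho\le\eps$, every first-order method, randomized or not, needs
$\min\{\eps^{-4},\rho^{-2}\}$ calls up to logarithms, even on paramonotone problems
(Theorem \ref{Lower}).

The last two parts are the main contribution. Several ingredients come from earlier work.
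Aggregating nearby subgradients into a separating hyperplane is the principle of Konnov's combined
relaxation methods \cite{K2001}; related aggregation schemes appear in \cite{CMO2023, G1977}.
Lemma \ref{Margin} adapts to bifunctions the argument behind normalized gradient methods for
quasiconvex functions \cite{HLS2015, N1984}. The halving of the domain in Algorithm \ref{AlgFast}
is our substitute for the recursive regularization of \cite{A2018, DD2018}. The lower bound uses
the classical technique of revealing one hidden coordinate per call \cite{CDHS2020, NY1983}.

Section \ref{SecPre} collects definitions and two lemmas. In Section \ref{SecMain} we formulate the
problem, analyse the algorithms and prove the lower bound. Section \ref{SecApp} treats some special
cases, and Section \ref{SecCon} concludes.


\section{Preliminaries}\label{SecPre}

We write $\B(x,r)$ for the closed ball, $P_K$ for the projection onto $K$, and $a_+=\max\{a,0\}$.
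For a bifunction $f$ on a convex set $U$ we put
\[
\partial_2f(x,y):=\{g\in\HH \mid f(x,u)\ge f(x,y)+\langle g,u-y\rangle \ \ \forall u\in U\}.
\]
If $f(x,\cdot)$ is convex and $L$-Lipschitz on $U$, it has a convex $L$-Lipschitz extension to
$\HH$, so this set contains a vector of norm at most $L$.

\begin{defi}
A bifunction $f$ is called
\begin{itemize}
\item[(i)] monotone on $U$ if $f(x,y)+f(y,x)\le0$ for all $x,y\in U$;
\item[(ii)] pseudo-monotone on $U$ if, for $x,y\in U$, $f(x,y)\ge0$ implies $f(y,x)\le0$;
\item[(iii)] paramonotone on $C$ if every $x\in C$ that satisfies $f(x^*,x)=f(x,x^*)=0$ for some
solution $x^*$ of $(EP)$ is itself a solution.
\end{itemize}
\end{defi}

The first lemma is standard. We include its short proof because no weak continuity in the first
variable is assumed.

\begin{lem}\label{Exist}
Let $K$ be nonempty, bounded, closed and convex. Let $f$ be pseudo-monotone on $K$, zero on the
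diagonal, continuous in each variable and convex in the second. Then some $\bar x\in K$ satisfies
$f(\bar x,y)\ge0$ for all $y\in K$.
\end{lem}
\begin{proof}
The sets $\{x\in K\mid f(y,x)\le0\}$, $y\in K$, are weakly compact. Ky Fan's inequality
\cite{F1972} gives a solution of the equilibrium problem on the convex hull of any finitely many
points of $K$. By pseudo-monotonicity these sets therefore have the finite intersection property,
and so they have a common point $\bar x$. For $y\in K$ and $y_\lambda=\bar x+\lambda(y-\bar x)$
with $0<\lambda<1$,
\[
0=f(y_\lambda,y_\lambda)\le(1-\lambda)f(y_\lambda,\bar x)+\lambda f(y_\lambda,y)
\le\lambda f(y_\lambda,y).
\]
Divide by $\lambda$ and let $\lambda\to0$.
\end{proof}

The second lemma is the only place where the analysis of the algorithms uses points outside the
feasible set.

\begin{lem}\label{Margin}
Let $f$ be pseudo-monotone on a convex set $U\supseteq\B(u,\delta)$. Let $y\in U$ be such that
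$f(y,y)=0$ and $f(\cdot,y)$ is $L$-Lipschitz on $U$, and let $0\ne g\in\partial_2f(y,y)$.
If $0\le s<\delta$ and $\langle g,y-u\rangle\le s\|g\|$, then $f(u,y)\le Ls$.
\end{lem}
\begin{proof}
Take $s'\in(s,\delta)$ and $u'=u+s'g/\|g\|\in U$. Then
$f(y,u')\ge\langle g,u'-y\rangle\ge(s'-s)\|g\|>0$. Pseudo-monotonicity forces $f(u',y)<0$, whence
$f(u,y)<Ls'$. Let $s'\to s$.
\end{proof}


\section{Problem formulation, algorithms and their complexity}\label{SecMain}

\subsection{The problem and the oracle model}

Fix $L>0$, $D>0$ with $\diam C\le D$, and $\rho\ge0$. Put
\[
C_\rho:=\{x\in\HH\mid\dist(x,C)\le\rho D\}.
\]
We make the following assumptions on $f:C_\rho\times C_\rho\to\R$.
\begin{itemize}
\item[(A1)] $f(x,x)=0$ and $f(x,\cdot)$ is convex for every $x\in C_\rho$.
\item[(A2)] $f$ is pseudo-monotone on $C_\rho$.
\item[(A3)] $f$ is $L$-Lipschitz in each variable.
\end{itemize}
Assumption (A3) is not needed for asymptotic results such as that of \cite{ML2018}; here it fixes
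the scale on which accuracy is measured. It does not imply \eqref{LipType}. For example,
$f(x,y)=\max\{y-x,\ (y-x)/2-|x|\}$ has the sign of $y-x$ and satisfies (A1)--(A3) on $\R$, but
$f(0,-t)+f(-t,-2t)-f(0,-2t)=-t/2$ for $t>0$.

Let $0<\eps\le1/2$ and $\Lambda:=\log(1/\eps)$. A point $x\in C$ is an \emph{$\eps$-solution} of
$(EP)$ if
\[
f(x,y)\ge-\eps LD\quad\text{for all }y\in C .
\]
Given a nonexpansive mapping $T:C\to C$, we also consider the problem of \cite{ML2018}:
\begin{equation}
\text{Find a solution $x$ of $(EP)$ with } x=T(x). \tag{$P$}
\end{equation}
An $\eps$-solution of $(P)$ is an $\eps$-solution of $(EP)$ with $\|x-T(x)\|\le\eps D$.

A \emph{first-order method} knows $\HH,C,L,D,\rho$ and $\eps$, and learns about $f$ only through
oracle calls. In a call it chooses $(x,y)\in C_\rho\times C_\rho$ and receives $f(x,y)$ and the
whole set $\partial_2f(x,y)$. All other computation is free. Let $N(\eps,\rho)$ be the least
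integer $N$ such that, for all $\HH,C,L,D$, some deterministic first-order method finds an
$\eps$-solution of $(EP)$ within $N$ calls for every $f$ satisfying (A1)--(A3).

Our algorithms use much less than this oracle offers. They ask for a single subgradient at pairs
$(y,y)$ with $y\in C$, and never evaluate $f$.


\subsection{The algorithms and their complexity analysis}

The first algorithm takes normalized subgradient steps in a small ball, averages the resulting
inequalities into one cut, projects onto the cut, and makes a Mann step.

\begin{algorithm}[H]
\caption{The procedure $\mathcal S(K,T,r,n)$.}\label{AlgSlow}
\begin{algorithmic}
\State \textbf{Initialization:} Given a nonempty closed convex set $K\subseteq C$, a nonexpansive
mapping $T:K\to K$, a radius $r>0$ and an integer $n\ge1$, pick $x^0\in K$.
\State \textbf{Iteration} $k=0,1,\ldots$:
\State \qquad Set $y^1:=x^k$. For $i=1,\ldots,n$ take $g^i\in\partial_2f(y^i,y^i)$ with
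$\|g^i\|\le L$, and compute
\[
d^i:=g^i/\|g^i\|\quad(d^i:=0\text{ if }g^i=0),\qquad
y^{i+1}:=P_{K\cap\B(x^k,2r)}\Big(y^i-\frac{2r}{\sqrt n}\,d^i\Big).
\]
\State \qquad Let $A_k(u):=\frac1n\sum_{i=1}^n\langle d^i,y^i-u\rangle$, and project $x^k$ onto
$\{u\in K\mid A_k(u)\ge0\}$ to get $z^k$.
\State \qquad If $\|z^k-x^k\|\le r$ and $\|z^k-T(z^k)\|\le2r$, return $z^k$.
\State \qquad Otherwise set $x^{k+1}:=\frac12\big(z^k+T(z^k)\big)$.
\end{algorithmic}
\end{algorithm}

\begin{prop}\label{Cloud}
Assume \emph{(A1)--(A3)}, and suppose that some fixed point $x^*\in K$ of $T$ satisfies
$f(x^*,y)\ge0$ for all $y\in K$. Then Algorithm \ref{AlgSlow} is well defined and returns a point
$z\in K$ after at most $1+(\diam K/r)^2$ iterations. For every $u\in K$, one of the points $y^i$
of the last iteration satisfies
\begin{equation}\label{cloud}
\|y^i-z\|\le3r,\qquad
\langle d^i,y^i-u\rangle\le\frac2{\sqrt n}\max\{r,\|u-z\|\}.
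\end{equation}
\end{prop}
\begin{proof}
By (A2), $\langle g^i,x^*-y^i\rangle\le f(y^i,x^*)\le0$. Thus $A_k(x^*)\ge0$, and $z^k$ exists.
The projection inequality, the parallelogram law and the nonexpansiveness of $T$ give
\[
\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-\|z^k-x^k\|^2-\tfrac14\|z^k-T(z^k)\|^2 .
\]
Every iteration except the last lowers $\|x^k-x^*\|^2$ by more than $r^2$. This bounds the number
of iterations.

Consider the last iteration, and put $\beta=2r/\sqrt n$. For $u\in K\cap\B(x^k,2r)$ we have
\[
2\beta\langle d^i,y^i-u\rangle\le\|y^i-u\|^2-\|y^{i+1}-u\|^2+\beta^2 .
\]
Summing over $i$ yields $2\beta nA_k(u)\le8r^2$, that is, $A_k(u)\le2r/\sqrt n$. Since
$\|z-x^k\|\le r$, this holds in particular on $K\cap\B(z,r)$. If $u\in K$ and $\|u-z\|>r$, put
$\lambda=r/\|u-z\|$. As $A_k$ is affine and $A_k(z)\ge0$,
\[
\lambda A_k(u)\le A_k\big(z+\lambda(u-z)\big)\le2r/\sqrt n .
\]
Hence $A_k(u)\le\frac2{\sqrt n}\max\{r,\|u-z\|\}$ on $K$. At least one of the $n$ terms averaged
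in $A_k(u)$ obeys the same bound. Finally, every $y^i$ lies in $\B(x^k,2r)\subseteq\B(z,3r)$.
\end{proof}

\begin{thm}\label{Slow}
Assume \emph{(A1)--(A3)} with any $\rho\ge0$, and let $(P)$ have a solution. Then
$\mathcal S(C,T,\eps D/6,\lceil16\eps^{-2}\rceil)$ returns an $\eps$-solution of $(P)$, using
$O(\eps^{-4})$ subgradients and $O(\eps^{-2})$ evaluations of $T$.
\end{thm}
\begin{proof}
By Proposition \ref{Cloud} there are at most $1+36\eps^{-2}$ iterations. The output $z$ satisfies
$\|z-T(z)\|\le2r\le\eps D$. For $u\in C$, choose $i$ as in \eqref{cloud}. Then
$f(y^i,u)\ge\langle g^i,u-y^i\rangle\ge-\eps LD/2$, and (A3) gives
$f(z,u)\ge-\eps LD/2-3Lr=-\eps LD$.
\end{proof}

The procedure is expensive because $r$ is much smaller than $\diam K$. The second algorithm calls
it only with $r$ comparable to $\diam K$, up to a logarithmic factor, and then discards everything
outside a ball around the output. All solutions of $(EP)$ may be lost in this way. We show that the
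solutions of the restricted problems still solve the original one approximately.

\begin{algorithm}[H]
\caption{A shrinking domain algorithm for $(EP)$ when $\rho>0$.}\label{AlgFast}
\begin{algorithmic}
\State \textbf{Initialization:} Set $K_0:=C$, $J:=\lceil\log_2(2/\eps)\rceil$ and
$\gamma:=1/(4\sqrt J)$.
\State \textbf{Stage} $j=1,\ldots,J$: With $I$ the identity mapping, compute
\begin{gather*}
R_j:=2^{-j}D,\qquad r_j:=\gamma R_j/3,\qquad
n_j:=\big\lceil144J\eps^{-2}+4^{1-j}\rho^{-2}\big\rceil,\\
c^j:=\mathcal S(K_{j-1},I,r_j,n_j),\qquad K_j:=K_{j-1}\cap\B(c^j,R_j).
\end{gather*}
\State \textbf{Output:} $c^J$. If some $g^i=0$ is met on the way, stop and output $y^i$ instead.
\end{algorithmic}
\end{algorithm}

A point $y^i$ with $g^i=0$ solves $(EP)$ exactly, so we may suppose that none is met. Each $K_j$
contains $c^j$. By Lemma \ref{Exist}, Proposition \ref{Cloud} therefore applies at every stage.

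\begin{prop}\label{Slope}
Assume \emph{(A1)--(A3)} with $\rho>0$. If $\bar x\in K_J$ and $f(\bar x,y)\ge0$ for all
$y\in K_J$, then
\[
f(\bar x,y)\ge-\tfrac12\eps L\|y-\bar x\|\quad\text{for all }y\in C .
\]
\end{prop}
\begin{proof}
Let $\kappa_j$ be the least nonnegative number with $f(\bar x,y)\ge-\kappa_j\|y-\bar x\|$ for all
$y\in K_j$. It is finite by (A3), and $\kappa_J=0$. Put $\theta=\eps/(6\sqrt J)$. We claim that
\begin{equation}\label{rec}
\kappa_{j-1}^2\le(1+1/J)\kappa_j^2+4L^2\theta^2\qquad(j=1,\ldots,J).
\end{equation}
If $\|\bar x-c^j\|<R_j$, then $K_j$ and $K_{j-1}$ coincide near $\bar x$, and the convexity of
$f(\bar x,\cdot)$ gives $\kappa_{j-1}=\kappa_j$. So let $\|\bar x-c^j\|=R_j$.

Apply \eqref{cloud} at stage $j$ with $u=\bar x$. We obtain a point
$w\in K_{j-1}\cap\B(c^j,\gamma R_j)$ and a nonzero $g\in\partial_2f(w,w)$ with
$\langle g,w-\bar x\rangle\le(2R_j/\sqrt{n_j})\|g\|$. By the choice of $n_j$, the number
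$2R_j/\sqrt{n_j}$ is less than $\rho D$ and at most $\theta R_j$. Since
$\B(\bar x,\rho D)\subseteq C_\rho$, Lemma \ref{Margin} gives
\begin{equation}\label{inward}
f(\bar x,w)\le L\theta R_j .
\end{equation}

Take any $y\in K_{j-1}$ with $y\ne\bar x$, and define
\[
e=\frac{y-\bar x}{\|y-\bar x\|},\qquad e'=\frac{w-\bar x}{R_j},\qquad
v=\frac{\bar x-c^j}{R_j},\qquad\alpha=\langle e,v\rangle_+ .
\]
Then $\|v\|=1$ and $\|e'+v\|\le\gamma$. For $s>\alpha/(1-\gamma)$ we have
$\langle e+se',v\rangle<0$. Hence, for small $\lambda>0$, the point $\bar x+\lambda(e+se')$ lies in
$\B(c^j,R_j)$. It is also a convex combination of $\bar x$, $y$ and $w$, so it lies in $K_j$.
The definition of $\kappa_j$, convexity and \eqref{inward} now give
\[
-\kappa_j\|e+se'\|\le\frac{f(\bar x,\bar x+\lambda(e+se'))}{\lambda}
\le\frac{f(\bar x,y)}{\|y-\bar x\|}+sL\theta .
\]
By continuity, the outer inequality remains true for $s=\alpha/(1-\gamma)$. For this $s$ we have
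$s-\alpha=\gamma s$, and
\[
\|e+se'\|=\|(e-\alpha v)-(s-\alpha)v+s(e'+v)\|\le\sqrt{1-\alpha^2}+2\gamma s .
\]
Therefore, by the Cauchy--Schwarz inequality,
\[
-\frac{f(\bar x,y)}{\|y-\bar x\|}
\le\kappa_j\sqrt{1-\alpha^2}+\alpha\,\frac{L\theta+2\gamma\kappa_j}{1-\gamma}
\le\Big(\kappa_j^2+\frac{(L\theta+2\gamma\kappa_j)^2}{(1-\gamma)^2}\Big)^{1/2}.
\]
As $\gamma\le1/4$, the last fraction is at most $4L^2\theta^2+16\gamma^2\kappa_j^2$. Since
$16\gamma^2=1/J$, this proves \eqref{rec}.

Iterating \eqref{rec} from $\kappa_J=0$, we get
$\kappa_0^2\le4L^2\theta^2J\big((1+1/J)^J-1\big)\le9JL^2\theta^2$. Thus $\kappa_0\le\eps L/2$.
\end{proof}

\begin{thm}\label{Fast}
Under \emph{(A1)--(A3)} with $\rho>0$, Algorithm \ref{AlgFast} returns an $\eps$-solution of $(EP)$
using
\[
O\big(\eps^{-2}\Lambda^3+\rho^{-2}\Lambda\big)
\]
subgradients. The implied constant is absolute.
\end{thm}
\begin{proof}
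Lemma \ref{Exist} provides a point $\bar x$ as in Proposition \ref{Slope}, and
$\|\bar x-c^J\|\le R_J\le\eps D/2$. Hence $f(c^J,y)\ge f(\bar x,y)-\eps LD/2\ge-\eps LD$ for all
$y\in C$.

Since $\diam K_{j-1}\le4R_j$, stage $j$ has at most $1+(12/\gamma)^2=O(J)$ iterations, each with
$n_j$ subgradients. Finally, $\sum_jn_j=O(J^2\eps^{-2}+\rho^{-2})$.
\end{proof}

\begin{rem}
Suppose that $f=f_1+f_2$ with $f_1(x,\cdot)$ and $f_2(x,\cdot)$ convex, as in \cite{ML2018}.
Then one may take $g^i=g_1^i+g_2^i$ with $g_l^i\in\partial_2f_l(y^i,y^i)$, so that the components
are accessed separately. The bound $\|g^i\|\le L$ is used in Theorem \ref{Slow} but not in
Theorem \ref{Fast}. The steps are normalized by $\|g_1^i+g_2^i\|$, and not by the larger of the two
norms, because this is what Lemma \ref{Margin} requires.
\end{rem}


\subsection{The lower bound and the main theorem}

Fix integers $M\ge2$ and $1\le m\le M$, and put
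\[
\ell:=\log(4M)\ge2,\qquad R:=10\,\ell\sqrt M,\qquad N:=M(m+1).
\]
We first construct a nested family of convex sets in $\R^M$ whose normals reveal the coordinates
one at a time. We then replace each coordinate by a block of $m+1$ coordinates, which must also be
discovered one at a time. Lastly we hide all $N$ coordinates in a large tree.

For $t\ge0$, $s\in\R^M$ and $b=1,\ldots,M$, define
\[
a_b(t):=2\min\{1,(t-b+1)_+\},\qquad
\Phi_t(s):=\frac t{2M}+\sum_{b=1}^Ma_b(t)e^{-s_b}.
\]
The function $\Phi_t(s)$ is convex and coordinatewise nonincreasing in $s$. In $t$ it is continuous,
vanishes at $0$, and increases with slope at least $1/(2M)$. So the equation $\Phi_t(s)=1$ has a
unique root $t(s)>0$, which is locally Lipschitz in $s$. Put
\[
p(s):=-\nabla\Phi_{t}(s)\big|_{t=t(s)}=\big(a_b(t(s))e^{-s_b}\big)_{b=1}^M,\qquad
\nu(s):=\frac{p(s)}{\|p(s)\|}.
\]
The vector $p(s)$ is nonzero and nonnegative, and its entries add up to $1-t(s)/(2M)$.
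In particular $\|p(s)\|\le1$.

\begin{prop}\label{Chain}
\begin{itemize}
\item[(a)] The mappings $\nu$ and $\log\|p\|$ are $2$-Lipschitz.
\item[(b)] On the set $\{s\mid s_b\le1/2\}$, the vector $\nu(s)$ depends only on $s_1,\ldots,s_b$,
its entries after the $b$-th vanish, and $\langle\nu(s),s\rangle\le R/5$.
\item[(c)] If $\|s-s'\|\le1/2$, all entries of $s''$ are at least $-1$, and $t(s'')\ge t(s')$, then
\[
\langle\nu(s),s-s''\rangle-6\ell\|s-s'\|\le\Phi_{t(s')}(s'')-1 .
\]
\end{itemize}
\end{prop}
\begin{proof}
(a) Let $s$ move along a segment at unit speed, and write $\alpha_b=a_b(t(s))$. Differentiating
$\Phi_{t(s)}(s)=1$ gives, almost everywhere,
\[
\frac{\dot t}{2M}+\sum_b\dot\alpha_be^{-s_b}=\langle p,\dot s\rangle .
\]
Each $\dot\alpha_b$ is zero or has the sign of $\dot t$, so $\sum_b|\dot\alpha_b|e^{-s_b}\le\|p\|$.
From $\dot p_b=\dot\alpha_be^{-s_b}-p_b\dot s_b$ we get $\|\dot p\|\le2\|p\|$. Both assertions
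follow.

Before (b) and (c) we record an estimate. For every real $r$ we have
$re^{-r}\le\ell\,(e^{-r}+\frac1{4M})$. This is clear for $r\le\ell$, and for $r\ge\ell$ the left
side is at most $\ell e^{-\ell}$. Now let $0\le t'\le t$ and $\Delta_b=a_b(t)-a_b(t')\ge0$. Since
$\sum_b\Delta_b\le2(t-t')$, it follows that
\begin{equation}\label{entropy}
\sum_b\Delta_be^{-s_b}s_b\le\ell\big(\Phi_t(s)-\Phi_{t'}(s)\big).
\end{equation}

(b) If $s_b\le1/2$, then $\Phi_b(s)\ge2e^{-1/2}>1$, so $t(s)<b$. For $t\le b$ the function $\Phi_t$
involves only $s_1,\ldots,s_b$, which gives the first two assertions. The entries of $p(s)$ add up
to at least $1/2$, so $\|p(s)\|\ge1/(2\sqrt M)$. By \eqref{entropy} with $t'=0$ and $t=t(s)$ we
have $\langle p(s),s\rangle\le\ell$. Hence $\langle\nu(s),s\rangle\le2\ell\sqrt M=R/5$.

(c) Write $t=t(s)$ and $t'=t(s')$. We show that
\begin{equation}\label{key}
\langle p(s),s-s''\rangle\le\Phi_{t'}(s'')-1+(\ell+2)\|p(s')\|\,\|s-s'\| .
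\end{equation}
If $t\le t'$, convexity bounds the left side by $\Phi_t(s'')-1\le\Phi_{t'}(s'')-1$. If $t>t'$, put
$\mu=1-\Phi_{t'}(s)=\Phi_t(s)-\Phi_{t'}(s)$, and note that $\sum_b\Delta_be^{-s_b}\le\mu$. Using
convexity, \eqref{entropy} and $s_b''\ge-1$, we find
\begin{align*}
\langle p(s),s-s''\rangle
&=\langle\nabla\Phi_{t'}(s),s''-s\rangle+\sum_b\Delta_be^{-s_b}(s_b-s_b'')\\
&\le\big(\Phi_{t'}(s'')-1+\mu\big)+\ell\mu+\mu .
\end{align*}
By convexity again, $\mu=\Phi_{t'}(s')-\Phi_{t'}(s)\le\|p(s')\|\,\|s-s'\|$. This proves \eqref{key}.

Divide \eqref{key} by $\|p(s)\|\le1$. We have $\Phi_{t'}(s'')-1\le0$ because $t(s'')\ge t'$.
By (a), $\|p(s')\|/\|p(s)\|\le e$, and $e(\ell+2)\le6\ell$. This gives (c).
\end{proof}

We pass to the blocks. Write the coordinates of $x\in\R^N$ as $x_{b,j}$, with $1\le b\le M$ and
$1\le j\le m+1$, and number them from $1$ to $N$ in lexicographic order. Let $\omega_j=\sqrt m$ for
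$j\le m$ and $\omega_{m+1}=1$. Put $\xi=1/(10\sqrt M)$ and $\tau=\xi/(2m+3)$, and define
\[
\sigma_b(x):=\min_{1\le j\le m+1}\{\omega_jx_{b,j}+2j\tau\},\qquad
h_b(x):=(x_{b,m+1}-\tau)_+,\qquad Q(x):=h(x)+[0,\xi]^M .
\]
The mapping $\sigma:\R^N\to\R^M$ is $\sqrt m$-Lipschitz with concave components, and $h$ is
$1$-Lipschitz. Consider the sets
\begin{align*}
G&:=\{x\in\R^N\mid\|x\|\le R,\ \ 0\le x_{b,m+1}\le\sqrt m\,x_{b,j}\text{ for all $b$ and all $j\le m$}\},\\
V&:=\{x\in\R^N\mid\dist(x,G)\le1/(20\sqrt m)\}.
\end{align*}
On $G$ we have $x_{b,m+1}\le\sigma_b(x)\le x_{b,m+1}+2(m+1)\tau$, and so $\sigma(x)\in Q(x)$. The
Lipschitz bounds and $\diam Q(x)=1/10$ then give
\begin{equation}\label{close}
\dist(\sigma(x),Q(x))\le\tfrac1{10},\qquad\|\sigma(x)-h(x)\|\le\tfrac15\qquad(x\in V).
\end{equation}
Thus the steep mapping $\sigma$ stays close to the $1$-Lipschitz mapping $h$ on $V$. This is where
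the thinness of the neighbourhood is used. By \eqref{close}, for $x,y\in V$ all entries of
$\sigma(y)$ are at least $-1$, and $\|\sigma(x)-\sigma(y)\|\le2R+2\le3R$.

Our bifunction is
\begin{equation}\label{Psi}
\Psi(x,y):=\sup_{s\in\R^M}\Big\{\langle\nu(s),s-\sigma(y)\rangle-6\ell\|s-\sigma(x)\|
-70R\big(\dist(s,Q(x))-\tfrac1{10}\big)_+\Big\}.
\end{equation}
Call a real number \emph{small} if its absolute value is less than $\tau/\sqrt m$. For
$1\le k\le N$, let $V_k$ be the set of points of $V$ whose coordinates with numbers $k,\ldots,N$
are all small.

\begin{prop}\label{Hard}
\begin{itemize}
\item[(a)] On $V$, the bifunction $\Psi$ is finite, zero on the diagonal, convex in the second
variable and $71R$-Lipschitz in each variable.
\item[(b)] $\Psi$ is pseudo-monotone on $V$ and paramonotone on $G$.
\item[(c)] On $V_k\times V_k$, the value $\Psi(x,y)$ depends only on the first $k$ coordinates of
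$x$ and of $y$.
\item[(d)] For every $x\in V_N$ there is $y\in G$ with $\Psi(x,y)\le-R/5$.
\end{itemize}
\end{prop}
\begin{proof}
Let $x,y\in V$. The first two terms in the braces of \eqref{Psi} add up to at most
$\|\sigma(x)-\sigma(y)\|$. Taking $s=\sigma(x)$ and using \eqref{close}, we also get a lower bound:
\begin{equation}\label{sandwich}
-3R\le\langle\nu(\sigma(x)),\sigma(x)-\sigma(y)\rangle\le\Psi(x,y)\le\|\sigma(x)-\sigma(y)\|\le3R .
\end{equation}
If $\dist(s,Q(x))>1/5$, the expression in braces is at most $3R-7R<-3R$. Hence the supremum may be
restricted to the vectors $s$ with $\dist(s,Q(x))\le1/5$, which we call \emph{admissible}. They
satisfy
\begin{equation}\label{adm}
\|s-h(x)\|\le\tfrac3{10},\qquad\|s-\sigma(x)\|\le\tfrac12 .
\end{equation}

(a) Finiteness and $\Psi(x,x)=0$ follow from \eqref{sandwich}. For fixed $s$, the expression in
braces is convex in $y$, because $\nu(s)\ge0$ and the $\sigma_b$ are concave. It is
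$\sqrt m$-Lipschitz in $y$ and $(6\ell\sqrt m+70R)$-Lipschitz in $x$. Both constants are at most
$71R$, since $m\le M$. These properties pass to the supremum.

(b) Put $\vartheta(x)=t(\sigma(x))$. If $\vartheta(y)\ge\vartheta(x)$, then \eqref{adm} and
Proposition \ref{Chain}(c), with $s'=\sigma(x)$ and $s''=\sigma(y)$, give
$\Psi(x,y)\le\Phi_{\vartheta(x)}(\sigma(y))-1$. Consequently
\begin{equation}\label{order}
\vartheta(y)\ge\vartheta(x)\ \Rightarrow\ \Psi(x,y)\le0,\qquad
\vartheta(y)>\vartheta(x)\ \Rightarrow\ \Psi(x,y)<0 .
\end{equation}
If $\Psi(x,y)\ge0$, then $\vartheta(x)\ge\vartheta(y)$, and so $\Psi(y,x)\le0$. This is
pseudo-monotonicity.

By \eqref{order}, every solution on $G$ maximizes $\vartheta$ over $G$. Conversely, let $x\in G$
not be a solution. By \eqref{sandwich}, some $y\in G$ has
$\langle p(\sigma(x)),\sigma(y)-\sigma(x)\rangle>0$. For small $\lambda>0$, the concavity of the
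$\sigma_b$ gives
\[
\Phi_{\vartheta(x)}\big(\sigma(x+\lambda(y-x))\big)
\le\Phi_{\vartheta(x)}\big(\sigma(x)+\lambda(\sigma(y)-\sigma(x))\big)<1 ,
\]
so $x$ does not maximize $\vartheta$. Thus the solutions are exactly the maximizers of $\vartheta$.
Since $\Psi(x^*,x)=\Psi(x,x^*)=0$ forces $\vartheta(x)=\vartheta(x^*)$ by \eqref{order}, the
bifunction is paramonotone.

(c) Let the $k$-th coordinate be $(b,j)$, and let $x,y\in V_k$. In the minimum defining $\sigma_b$
at either point, the term $j$ is less than $(2j+1)\tau$ and all later terms exceed this number.
Also $h_{b'}(x)=0$ for $b'\ge b$. So the first $b$ components of $\sigma(x)$, $\sigma(y)$ and
$h(x)$ depend only on the first $k$ coordinates of $x$ and $y$. For $b'>b$ we have
$\sigma_{b'}(x)\in(\tau,3\tau)\subseteq[0,\xi]$.

Let $s$ be admissible. Then $s_b\le3/10$ by \eqref{adm}. Replace $s_{b'}$ by $\sigma_{b'}(x)$ for
every $b'>b$. By Proposition \ref{Chain}(b), the first term in \eqref{Psi} is unchanged and involves
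only the first $b$ components of $s$ and $\sigma(y)$. The components after the $b$-th no longer
contribute to $\|s-\sigma(x)\|$ or to $\dist(s,Q(x))$. So $s$ remains admissible, and the expression
in braces does not decrease. Hence $\Psi(x,y)$ is determined by the first $b$ components of
$\sigma(x)$, $\sigma(y)$ and $h(x)$.

(d) Put $\bar\nu=\nu(h(x))$ and $y_{b,j}=R\bar\nu_b/(2\omega_j)$. Then $\|y\|=R/\sqrt2$, $y\in G$,
and $\sigma(y)\ge R\bar\nu/2$ coordinatewise. Let $s$ be admissible. As $h_M(x)=0$, we have
$s_M\le3/10$, and so $\langle\nu(s),s\rangle\le R/5$ by Proposition \ref{Chain}(b). By \eqref{adm}
and Proposition \ref{Chain}(a), $\|\nu(s)-\bar\nu\|\le3/5$, whence
$\langle\nu(s),\bar\nu\rangle\ge4/5$. Thus $\langle\nu(s),s-\sigma(y)\rangle\le R/5-2R/5$, and (d)
follows.
\end{proof}

It remains to hide the coordinates while keeping the feasible set known to the method.

\begin{thm}\label{Lower}
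There are absolute constants $c,\eps_0>0$ with the following property. For $0<\eps\le\eps_0$ and
$0\le\rho\le\eps$ there exist a compact convex set $C$ in a Euclidean space, numbers $L,D$, and a
finite family of bifunctions that satisfy \emph{(A1)--(A3)} and are paramonotone on $C$, such that
every first-order method, deterministic or randomized, which makes at most
\[
c\,\min\{\eps^{-4}\Lambda^{-4},\ \rho^{-2}\Lambda^{-2}\}
\]
calls fails with probability at least $1/2$ to return an $\eps$-solution for some member of the
family. Here $0^{-2}=+\infty$.
\end{thm}
\begin{proof}
Let $M$ be the largest integer with $710R<1/\eps$, and let
$m=\min\{M,\lfloor\eps^2\rho^{-2}\rfloor\}\ge1$. For small $\eps_0$ we have $M\ge2$, and $M$ is of
order $\eps^{-2}\Lambda^{-2}$. So it suffices to show that $N-1$ calls are too few, where
$N=M(m+1)$. Put $L=71R$ and $D=2R$. Our choices ensure that
\begin{equation}\label{param}
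\eps LD<R/5,\qquad\rho D\le1/(20\sqrt m).
\end{equation}

Let $q=m(R+1)^2/\tau^2$, and fix an alphabet of $W\ge4Nq$ letters. Let $\HH$ be the Euclidean space
with one coordinate for each word of length $1,\ldots,N$. For a word $w$ of length $N$, let
$\pi_w:\HH\to\R^N$ list the coordinates at the $N$ nonempty prefixes of $w$, in order of length.
Define
\[
C:=\{x\in\HH\mid\|x\|\le R,\ \pi_wx\in G\text{ for all }w\},\qquad
f_w(x,y):=\Psi(\pi_wx,\pi_wy).
\]

We have $\pi_w(C)=G$. Indeed, place the coordinates of $y\in G$ at the prefixes of $w$, and zeros
elsewhere. The image of this vector under any $\pi_{w'}$ is $y$ with a final segment of coordinates
set to zero. That image lies in $G$, because $(b,m+1)$ comes last in its block. By \eqref{param} we
also have $\pi_w(C_\rho)\subseteq V$. Proposition \ref{Hard}(a),(b) now shows that every $f_w$
satisfies (A1)--(A3) and is paramonotone on $C$.

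Consider a deterministic method. We may assume that it makes exactly $N-1$ calls, and we regard its
output $x\in C$ as an $N$-th query $(x,x)$. We define \emph{quiet} words by induction on the length,
so that the following holds: if $v$ is quiet of length $k$, then the first $k$ queries and answers
are the same for all $f_w$ such that $w$ begins with $v$.

The empty word is quiet. Let $v$ be quiet of length $k-1$. Then the $k$-th query $(x,y)$ is the
same for all $w$ beginning with $v$. Declare a one-letter extension $v'$ of $v$ to be quiet if the
coordinates of $x$ and $y$ are small at all words beginning with $v'$, including $v'$ itself. This
condition also holds for all pairs near $(x,y)$. By Proposition \ref{Hard}(c), the bifunctions
$f_w$ with $w$ beginning with $v'$ then coincide on a neighbourhood of $(x,y)$ in
$C_\rho\times C_\rho$. The subdifferential of a convex function is determined locally, so they all
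give the same answer. This completes the induction.

A point of $C_\rho$ has norm at most $R+1$, so at most $q$ of its coordinates are not small.
Hence at most $2q$ of the $W$ one-letter extensions of a quiet word fail to be quiet. The proportion
of quiet words among those of length $N$ is therefore at least $1-2Nq/W\ge1/2$.

If $w$ is quiet of length $N$, the output $x$ for $f_w$ satisfies $\pi_wx\in V_N$. By Proposition
\ref{Hard}(d), the equality $\pi_w(C)=G$ and \eqref{param}, it is not an $\eps$-solution. So every
deterministic method fails on at least half of the family. For a randomized method, averaging over
its random choices gives one $f_w$ on which it fails with probability at least $1/2$.
\end{proof}

We can now state the main result.

\begin{thm}\label{Main}
There are absolute constants $c,c',\eps_0>0$ such that, for all $0<\eps\le\eps_0$ and $\rho\ge0$,
\[
c\,\Lambda^{-4}\min\{\eps^{-4},\ \eps^{-2}+\rho^{-2}\}\ \le\ N(\eps,\rho)\ \le\
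c'\,\Lambda^{3}\min\{\eps^{-4},\ \eps^{-2}+\rho^{-2}\}.
\]
\end{thm}
\begin{proof}
For the upper bound, take the better of Theorem \ref{Fast} and Theorem \ref{Slow} with $T=I$. The
latter applies by Lemma \ref{Exist}. For $\rho\le\eps$ the lower bound follows from Theorem
\ref{Lower}.

For $\rho>\eps$ the minimum is at most $2\eps^{-2}$, and we use the bound of Nemirovski and Yudin
\cite{NY1983}. It says that, in sufficiently large dimension, a deterministic method with a local
oracle needs at least a constant times $\eps^{-2}$ calls to minimize every convex $L$-Lipschitz
function $\varphi:\R^d\to\R$ within $\eps LD$ over a ball of diameter $D$. The bifunction
$f(x,y)=\varphi(y)-\varphi(x)$ satisfies (A1)--(A3) for every $\rho$. Its $\eps$-solutions are
exactly these approximate minimizers, and one call for $f$ is simulated by two local calls for
$\varphi$.
\end{proof}


\section{Applications}\label{SecApp}

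We describe three situations covered by the fast bound. In the first two, pseudo-monotonicity
outside $C$ is not assumed.

\medskip
\noindent{\it 1. Feasible sets containing a ball.}
Here the required neighbourhood can be found inside $C$.

\begin{cor}
Assume \emph{(A1)--(A3)} with $\rho=0$, and suppose that $\B(a,\eta D)\subseteq C$ for some
$\eta>0$. Then an $\eps$-solution of $(EP)$ can be found with
$O\big(\eps^{-2}(\Lambda^3+\eta^{-2}\Lambda)\big)$ subgradients.
\end{cor}
\begin{proof}
Let $C'=(1-\eps/2)C+(\eps/2)a$. Every point within $\eps\eta D/2$ of $C'$ lies in $C$. So Theorem
\ref{Fast} applies to $C'$ with accuracy $\eps/2$ and $\rho=\eps\eta/2$. Every point of $C$ is
within $\eps D/2$ of $C'$, so by (A3) the output is an $\eps$-solution on $C$.
\end{proof}

In particular, on a Euclidean ball of large dimension the complexity is $\eps^{-2}$ up to
logarithms under the customary hypothesis alone. The exponent four in Theorem \ref{Lower} is caused
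by thin feasible sets.

\medskip
\noindent{\it 2. Monotone bifunctions.}
In this case the shape of $C$ plays no role.

\begin{cor}
Let $f$ be monotone on $C$ and satisfy \emph{(A1)} and \emph{(A3)} with $\rho=0$. Then an
$\eps$-solution of $(EP)$ can be found with $O(\eps^{-2}\Lambda^3)$ subgradients.
\end{cor}
\begin{proof}
Run Algorithm \ref{AlgFast} with $d^i=g^i/L$ and $n_j=\lceil144J\eps^{-2}\rceil$. The proof of
Proposition \ref{Cloud} uses only that $d^i$ is a nonnegative multiple of $g^i$ of norm at most
one. In place of Lemma \ref{Margin}, monotonicity gives
$f(u,y^i)\le-f(y^i,u)\le L\langle d^i,y^i-u\rangle$, which yields \eqref{inward}. The rest of the
analysis is unchanged.
\end{proof}

Together with Theorem \ref{Lower}, this separates monotonicity on $C$ from pseudo-monotonicity on
$C$: the optimal exponents are two and four.

\medskip
\noindent{\it 3. Nash games with nonsmooth costs.}
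Let player $i$ choose $x_i$ in a bounded closed convex set $C_i$ so as to minimize a Lipschitz cost
$\varphi_i(x_i,x_{-i})$ which is convex in $x_i$. On $C=\prod_iC_i$, the Nikaido--Isoda bifunction is
\[
f(x,y)=\sum_i\big(\varphi_i(y_i,x_{-i})-\varphi_i(x_i,x_{-i})\big).
\]
The number $-\inf_{y\in C}f(x,y)$ is the sum of the gains that the players can obtain by deviating
alone. An element of $\partial_2f(x,x)$ is obtained by collecting one subgradient from each player,
taken in that player's own variable. Suppose that (A1)--(A3) hold on $C_\eps$. Then Algorithm
\ref{AlgFast} needs $O(\eps^{-2}\Lambda^3)$ such collections to bring the total gain down to
$\eps LD$, and it computes no best response.


\section{Conclusion}\label{SecCon}

Up to logarithms, the dimension-free first-order complexity of Lipschitz pseudo-monotone equilibrium
problems is $\min\{\eps^{-4},\eps^{-2}+\rho^{-2}\}$. When pseudo-monotonicity is known on the
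feasible set only, the exponent is four for both $(EP)$ and $(P)$, and paramonotonicity does not
lower it. When it extends to relative distance $\eps$ beyond that set, $(EP)$ is essentially as
cheap as convex minimization.

The bounds count oracle calls. They do not include the cost of projecting onto intersections of $C$
with balls and a half-space. The lower bound covers methods that solve auxiliary convex programs
from first-order information, but not an oracle that solves such programs exactly at unit cost.
We have not determined the exact powers of the logarithm, nor whether Theorem \ref{Fast} extends
to $(P)$.


\end{document}
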